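\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[numbers]{natbib}
\usepackage{tcolorbox}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\GG}{\mathcal{G}}

\begin{document}
\title{A Short Convergence Proof for\\ Adaptive Mirror Descent Bilevel Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the $O(1/T)$ rate of AdaPAG, Huang's adaptive mirror descent method for nonconvex bilevel problems whose lower level satisfies the Polyak-{\L}ojasiewicz (PL) condition. The lower-level residual is smooth and nonnegative, so its square root is Lipschitz in the upper-level variable. This fact replaces the usual tracking lemma, and the theorem follows by adding three inequalities whose error terms cancel. We keep the original upper-level step sizes and lower the constant in the bound from $8$ to $2$. The original statement omits a stability condition on the lower-level step, and we show that it is false without one. The same argument gives the $O(\epsilon^{-3/2})$ sample complexity of the stochastic method AdaVSPAG, once its projections are moved outside the variance-reduction recursion. A second example shows why that change is needed.
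\end{abstract}

\section{Introduction}
Bilevel problems model tasks such as hyperparameter tuning, in which the objective depends on the solution of a second optimization problem. We study
\begin{align}
&\min_{x\in\R^d}\ \Phi(x)=F(x)+h(x),\qquad F(x)=f(x,y^*(x)), &&\mbox{(Upper-Level)}\label{eq:problem}\\
&\mbox{s.t.}\ \ y^*(x)\in\arg\min_{y\in\R^p} g(x,y), &&\mbox{(Lower-Level)}\nonumber
\end{align}
where $f$ and $g$ are smooth, $h$ is proper, closed and convex, and $g(x,\cdot)$ satisfies the PL condition~\cite{polyak}. In the stochastic version, $f=\E_\xi f(\cdot;\xi)$ and $g=\E_\zeta g(\cdot;\zeta)$ are available only through samples. Huang~\cite{huang} introduced the methods AdaPAG and AdaVSPAG for these two settings. The main result of that paper, its Theorem~1, bounds the mean squared gradient mapping of AdaPAG by $O(1/T)$.

\begin{table}[ht]
\centering
\caption{The two proofs of the convergence rate of AdaPAG.}
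\label{tab:1}
\small
\begin{tabular}{p{4.1cm}|p{5.4cm}|p{4.9cm}}
\hline
\textbf{Step} & \textbf{Huang \cite{huang}} & \textbf{This paper}\\ \hline\hline
Regularity, growth and bias & four cited lemmas & proved in Lemmas \ref{lem:1} and \ref{lem:2}\\ \hline
Update of $y$ & at $x_{t+1}$, with a stale-gradient error & at $x_t$, with no error\\ \hline
Effect of $x$ on the residual & separate expansions of $g$ and $\min_y g$, cross term by quadratic growth & $\sqrt{\mbox{residual}}$ is Lipschitz\\ \hline
Exact gradient mapping & recovered in a second pass & part of the descent inequality\\ \hline
Conditions on $\gamma$ & four & three\\ \hline
Constant in the bound & $8$ & $2$\\ \hline
\end{tabular}
\end{table}

Analyses of hyper-gradient methods must control how well $y_t$ follows the moving point $y^*(x_t)$. For a strongly convex lower level one tracks the distance between them~\cite{ghadimi,ji}. Zhou et al.~\cite{zhou} recently sharpened this approach by keeping the distance unsquared for as long as possible.

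Lower levels of PL type are treated in~\cite{liu,shen,xiao,chenxu,huangm,huangh}. There the natural quantity to track is the residual $g(x,y)-\min g(x,\cdot)$. A Lyapunov function formed from the outer objective and this residual is standard in minimax optimization~\cite{yang20,yang22,chenyao}, and it is used in~\cite{huang} and here. The laborious part is the recursion for the residual, which is Lemma~4 of~\cite{huang}. The closest recent argument we know is the minimax analysis of Li and Huang~\cite[Lemma~6]{lihuang}. It treats the $y$-step first, as we do, and then controls two cross terms by quadratic growth and Young's inequality. This suggests a question:
\begin{center}
\begin{tcolorbox}
\textbf{Can the rate of AdaPAG be proved from first principles without a tracking lemma, and without smaller upper-level steps or a larger constant?}
\end{tcolorbox}
\end{center}
It can, and Table~\ref{tab:1} lists the savings. Our contributions are as follows.
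\begin{itemize}
\item[1)] We prove the rate of AdaPAG by adding three inequalities (Theorem~\ref{th:1} and Corollary~\ref{cor:1}). All supporting lemmas are proved here.
\item[2)] We obtain the stochastic rate from the same lemmas (Theorem~\ref{th:2}).
\item[3)] We show that Theorems 1 and 3 of~\cite{huang} are false as printed (Examples~\ref{ex:1} and~\ref{ex:2}). What we prove are corrected statements, and Remarks~\ref{rem:1} and~\ref{rem:3} specify the corrections.
\end{itemize}

The individual tools are known. The projected hyper-gradient and estimates like Lemma~\ref{lem:2} come from~\cite{huangm}, following~\cite{ghadimi}. Lemma~\ref{lem:1} uses {\L}ojasiewicz's gradient-flow argument; see~\cite{karimi} for quadratic growth and~\cite{boumal} for the structure of the set of minimizers. Lemma~\ref{lem:3} compares an exact and an inexact proximal step as in~\cite{reddi,lili,liwang}, and its smooth Euclidean case appears in~\cite{page}. The inequality behind Lemma~\ref{lem:4} is associated with Glaeser~\cite{glaeser} and is called self-bounding in learning theory~\cite{srebro}. Our simplification comes from applying it to the residual as a function of the \emph{upper-level} variable.

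\subsection*{Notations}
We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|z\|_A^2=z^\top Az$. A map $D$ is $M$-Lipschitz if $\|D(x,y)-D(x',y')\|\le M(\|x-x'\|+\|y-y'\|)$. The projection $\Pi_C$ clips the length of a vector at $C$, and $\hat\Pi_C$ clips the singular values of a matrix at $C$. The projection $\mathcal S_{[\mu,L_g]}$ clips the eigenvalues of a symmetric matrix to $[\mu,L_g]$. The lower-level value and residual are
\[
G(x)=\min_y g(x,y),\qquad \delta(x,y)=g(x,y)-G(x)\ge0 .
\]

\section{Preliminaries}
This section fixes the setting of~\cite{huang} and states two basic lemmas. The proofs of all lemmas and theorems are in the Appendix.

\subsection{Mild Assumptions}
\begin{assumption}\label{ass:1}
For some $\mu>0$ and all $x,y$, we have $\|\nabla_y g(x,y)\|^2\ge2\mu\,\delta(x,y)$.
\end{assumption}
\begin{assumption}\label{ass:2}
If $y$ minimizes $g(x,\cdot)$, then $\mu I\preceq\nabla^2_{yy}g(x,y)\preceq L_gI$.
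\end{assumption}
\begin{assumption}\label{ass:3}
If $y$ minimizes $g(x,\cdot)$, then $\|\nabla_yf(x,y)\|\le C_{fy}$ and $\|\nabla^2_{xy}g(x,y)\|\le C_{gxy}$. The maps $\nabla_xf,\nabla_yf$ are $L_f$-Lipschitz, and $\nabla_xg,\nabla_yg$ are $L_g$-Lipschitz.
\end{assumption}
\begin{assumption}\label{ass:4}
The map $\nabla^2_{xy}g$ is $L_{gxy}$-Lipschitz, and $\nabla^2_{yy}g$ is $L_{gyy}$-Lipschitz.
\end{assumption}
\begin{assumption}\label{ass:5}
The numbers $\Phi^*=\inf\Phi$ and $\Phi(x_1)$ are finite, where $x_1$ is the starting point.
\end{assumption}
Assumption~\ref{ass:5} only excludes cases in which the bounds below, like those of~\cite{huang}, are infinite.

\subsection{Useful Lemmas}
Put $\kappa=C_{gxy}/\mu$ and $Z(x,y)=(\nabla_xf,\nabla^2_{xy}g,\nabla^2_{yy}g,\nabla_yf)(x,y)$. For any quadruple $Z=(u,J,H,r)$ of this shape, define the projected hyper-gradient and a weighted norm by
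\begin{align*}
W(Z)&=u-\hat\Pi_{C_{gxy}}[J]\,\big(\mathcal S_{[\mu,L_g]}[H]\big)^{-1}\,\Pi_{C_{fy}}[r],\\
|Z|&=\|u\|+\frac{C_{fy}}{\mu}\|J\|+\frac{\kappa C_{fy}}{\mu}\|H\|+\kappa\|r\| .
\end{align*}
We use the constants
\[
L=L_f+\frac{C_{fy}}{\mu}L_{gxy}+\frac{\kappa C_{fy}}{\mu}L_{gyy}+\kappa L_f,\qquad L_F=(1+\kappa)L,\qquad \ell=(1+\kappa)L_g .
\]
By Assumptions~\ref{ass:3} and~\ref{ass:4}, the map $Z(\cdot,\cdot)$ is $L$-Lipschitz for $|\cdot|$.

Our $L_F$ equals the $L_F$ of~\cite{huang}. That paper also uses $\hat L^2$, which is four times the sum of the squares of the four terms of $L$, and a smoothness constant $L_G$ for $G$. From their definitions,
\begin{equation}\label{eq:const}
\hat L\ge L,\qquad L_G\ge(1+\kappa)^2L_g\ge\ell .
\end{equation}

\begin{lemma}\label{lem:1}
Under Assumptions \ref{ass:1}--\ref{ass:4}, the minimizer $y^*(x)$ is unique and $\|y-y^*(x)\|^2\le2\delta(x,y)/\mu$. The map $y^*$ is $C^1$ and $\kappa$-Lipschitz, and
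\[
\nabla F(x)=W\big(Z(x,y^*(x))\big),\qquad \nabla G(x)=\nabla_xg(x,y^*(x)).
\]
\end{lemma}

\begin{lemma}\label{lem:2}
Under Assumptions \ref{ass:1}--\ref{ass:4}, $\nabla F$ is $L_F$-Lipschitz and
\[
\|W(Z(x,y))-\nabla F(x)\|^2\le\frac{8L^2}{\mu}\,\delta(x,y).
\]
\end{lemma}

\section{Adaptive Mirror Descent Bilevel Algorithms}
Both methods form estimates $w_t$ of $\nabla F(x_t)$ and $v_t$ of $\nabla_yg(x_t,y_t)$. They then choose symmetric matrices $A_t,B_t$ from the information seen so far, and set
\begin{equation}\label{eq:update}
x_{t+1}=\arg\min_x\Big\{\langle w_t,x\rangle+\frac1{2\gamma}\|x-x_t\|^2_{A_t}+h(x)\Big\},\qquad
y_{t+1}=y_t-\lambda B_t^{-1}v_t .
\end{equation}

\subsection{The AdaPAG Algorithm}
The deterministic method, Algorithm~\ref{alg:1}, evaluates all derivatives exactly. We analyze it unchanged.

\begin{algorithm}[ht]
\caption{AdaPAG \cite{huang}}
\label{alg:1}
\begin{algorithmic}[1]
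\STATE \textbf{Input:} $T$, step sizes $\gamma,\lambda>0$, and a starting point $(x_1,y_1)$.
\FOR{$t=1,\dots,T$}
\STATE Set $v_t=\nabla_yg(x_t,y_t)$ and $w_t=W(Z(x_t,y_t))$.
\STATE Choose $A_t,B_t$ and apply \eqref{eq:update}.
\ENDFOR
\STATE \textbf{Output:} $x_t$ for a uniformly random $t\in\{1,\dots,T\}$.
\end{algorithmic}
\end{algorithm}

\subsection{The AdaVSPAG Algorithm}\label{sec:alg2}
The stochastic method keeps a SARAH/SPIDER estimate~\cite{nguyen,fang} of $\nabla_yg$ and of each component of $Z$. For each of these five maps $D$, it draws fresh independent samples $\omega_i$ of $\xi$ or $\zeta$ and sets
\begin{equation}\label{eq:spider}
D_t=\begin{cases}
\frac1n\sum_{i=1}^nD(x_t,y_t;\omega_i), & t\equiv1\pmod q,\\[3pt]
D_{t-1}+\frac1b\sum_{i=1}^b\big(D(x_t,y_t;\omega_i)-D(x_{t-1},y_{t-1};\omega_i)\big), & \mbox{otherwise.}
\end{cases}
\end{equation}
This gives $v_t$ and a quadruple $Z_t$, and \eqref{eq:update} is applied with $w_t=W(Z_t)$. Algorithm~2 of~\cite{huang} carries the \emph{projected} estimates forward in \eqref{eq:spider}. We carry the unprojected ones, at the same cost per iteration. Example~\ref{ex:2} gives the reason.

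\section{Convergence Analysis}
Let $\bar x_{t+1}$ be the point given by \eqref{eq:update} when $w_t$ is replaced by $\nabla F(x_t)$. Stationarity is measured by the gradient mapping $\GG_t=(x_t-\bar x_{t+1})/\gamma$, which is written $\GG(x_t,\nabla F(x_t),\gamma)$ in~\cite{huang}. We also put
\[
\delta_t=\delta(x_t,y_t),\qquad \Delta=\Phi(x_1)-\Phi^*+g(x_1,y_1)-G(x_1).
\]
\begin{assumption}\label{ass:6}
There are $\rho,\rho_l,\rho_u>0$ with $A_t\succeq\rho I$ and $\rho_lI\preceq B_t\preceq\rho_uI$ for all $t$.
\end{assumption}

\subsection{Convergence Analysis of AdaPAG Algorithm}
\subsubsection{Convergence under the Global PL Condition}
The first lemma describes one mirror step with an inexact gradient. The second replaces the tracking lemma.

\begin{lemma}\label{lem:3}
Let $\nabla\phi$ be $M$-Lipschitz, $A\succeq\rho I$ and $h(x)<\infty$. Let $s$ minimize $\langle w,z\rangle+\frac1{2\gamma}\|z\|_A^2+h(x+z)$ over $z$, and let $\bar s$ be the minimizer when $w$ is replaced by $\nabla\phi(x)$. Then
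\[
(\phi+h)(x+s)\le(\phi+h)(x)-\frac1{2\gamma}\|\bar s\|_A^2-\Big(\frac\rho{2\gamma}-\frac M2\Big)\|s\|^2+\frac\gamma{2\rho}\|w-\nabla\phi(x)\|^2 .
\]
\end{lemma}

\begin{lemma}\label{lem:4}
Under Assumptions \ref{ass:1}--\ref{ass:4}, for all $x$, $s$ and $y$,
\[
\sqrt{\delta(x+s,y)}\le\sqrt{\delta(x,y)}+\sqrt\ell\,\|s\| .
\]
\end{lemma}

\begin{theorem}\label{th:1}
Let Assumptions \ref{ass:1}--\ref{ass:6} hold, and let
\[
0<\lambda<\frac{2\rho_l}{L_g},\qquad
\theta=\frac{\lambda\mu}{\rho_u}\Big(2-\frac{\lambda L_g}{\rho_l}\Big),\qquad
0<\gamma\le\rho\min\Big\{\frac3{4L_F},\ \frac{\theta\mu}{8L^2},\ \frac\theta{16\ell}\Big\}.
\]
Then for every $T\ge1$, Algorithm~\ref{alg:1} satisfies
\begin{equation}\label{eq:main}
\frac1T\sum_{t=1}^T\|\GG_t\|^2\le\frac{2\Delta}{T\rho\gamma}.
\end{equation}
\end{theorem}

Hence $O(\epsilon^{-1})$ iterations bring the mean squared gradient mapping below $\epsilon$. If $B_t\succeq\lambda L_gI$ for all $t$, we may apply the theorem with $\lambda L_g$ in the role of $\rho_l$, so that $\theta=\lambda\mu/\rho_u$. With \eqref{eq:const}, this gives the result in its original parameters.

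\begin{corollary}[Theorem 1 of \cite{huang}, corrected]\label{cor:1}
Let Assumptions \ref{ass:1}--\ref{ass:6} hold with $\rho_l=\rho$, and let
\[
0<\lambda\le\frac1{2L_g\rho_u},\qquad
0<\gamma\le\min\Big\{\frac{3\rho}{4L_F},\ \frac{\rho\lambda\mu^2}{8\rho_u\hat L^2},\ \frac{\lambda\mu\rho_l}{16L_G\rho_u},\ \frac{\mu\rho_l}{16L_g^2\rho_u}\Big\}.
\]
Suppose also that the lower-level step is stable:
\begin{equation}\label{eq:stable}
B_t\succeq\lambda L_gI\quad\mbox{for all }t.
\end{equation}
Then \eqref{eq:main} holds, and hence so does the bound $8\Delta/(T\rho\gamma)$ stated in~\cite{huang}.
\end{corollary}

\begin{remark}\label{rem:1}
Condition \eqref{eq:stable} is the only hypothesis we add, and it is automatic when $\rho_l\rho_u\ge1/2$. The original proof tacitly uses a stronger one. In proving its Lemma~4, it bounds $\lambda^2v_t^\top B_t^{-1}v_t=\|y_{t+1}-y_t\|^2_{B_t}$ from below by $\rho_u^{-1}\|y_{t+1}-y_t\|^2$. This presupposes $B_t\succeq\rho_u^{-1}I$, and then $B_t\succeq2\lambda L_gI$. With no stability condition the statement is false, as the next example shows.
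\end{remark}

\begin{example}\label{ex:1}
Take $d=p=1$, $h=0$, $f=x^2/2+\sin x\sin y$ and $g=y^2/2$. (Strongly convex lower levels are expressly allowed in~\cite{huang}.) The assumptions hold with $\mu=L_g=1$, and $F=x^2/2$. Let $A_t=B_t=\rho=\rho_l=\rho_u=1/2$, $y_1=\pi/2$ and $\lambda=1=1/(2L_g\rho_u)$. Then
\[
y_{t+1}=-y_t,\qquad x_{t+1}-x_t=-2\gamma(x_t\pm\cos x_t),\qquad \GG_t=2x_t .
\]
An $O(1/T)$ bound would force $x_t\to0$. But then $|x_{t+1}-x_t|\to2\gamma$, a contradiction for every $\gamma>0$. Since $\lambda=2\rho_l/L_g$ here, the threshold for $\lambda$ in Theorem~\ref{th:1} is sharp.
\end{example}

\begin{remark}
Lemma~\ref{lem:4} is also what allows the full original range of $\gamma$. The customary estimate $\|\nabla_x\delta\|^2\le(2L_g^2/\mu)\delta$, obtained from quadratic growth, leads to a condition $\gamma=O(\rho\theta\mu/L_g^2)$. This is not among the hypotheses of Corollary~\ref{cor:1}, and its derivation in~\cite{huang} treats $\kappa$ as $L_g/\mu$. Nonnegativity gives $\|\nabla_x\delta\|^2\le4\ell\delta$, so the condition never arises.
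\end{remark}

\subsubsection{Convergence under the Local PL Condition}
Theorem~2 of~\cite{huang} replaces $y^*(x)$ by the limit $y^\diamond$ of the lower-level iteration started at $y$ with $x$ held fixed. It assumes that this limit always exists, and its statement treats $G^\diamond(x)=g(x,y^\diamond)$ and $F^\diamond(x)=f(x,y^\diamond)$ as functions of $x$ alone. Read this way, it needs no further proof. Under \eqref{eq:stable} the iteration does not increase $g(x,\cdot)$, so $G^\diamond(x)\le g(x,y)$ for every $y$. Thus $G^\diamond=G$, and the limits $y^\diamond$ are exactly the global minimizers. The local assumptions are then the global ones, and Corollary~\ref{cor:1} applies.

\subsection{Convergence Analysis of AdaVSPAG Algorithm}
\begin{assumption}\label{ass:7}
Each sampled derivative in \eqref{eq:spider} is unbiased, has variance at most $\sigma^2$, and is Lipschitz with the constant given in Assumption \ref{ass:3} or \ref{ass:4}. In this assumption, matrices are measured in the Frobenius norm.
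\end{assumption}

\begin{theorem}\label{th:2}
Let Assumptions \ref{ass:1}--\ref{ass:7} hold, let $b=q$, and let
\[
0<\lambda\le\frac{\rho_l}{3L_g},\qquad\theta=\frac{\lambda\mu}{\rho_u},\qquad
0<\gamma\le\rho\min\Big\{\frac1{4L_F},\ \frac{\theta\mu}{4\hat L^2},\ \frac\theta{16\ell}\Big\}.
\]
With $\breve L^2=8(1+\kappa^2)(1+C_{fy}^2/\mu^2)$, the method of Section~\ref{sec:alg2} satisfies
\[
\frac1T\sum_{t=1}^T\E\|\GG_t\|^2\le\frac{2\Delta}{T\rho\gamma}+\frac{\breve L^2\sigma^2}{\rho^2n}+\frac{\lambda\sigma^2}{\rho\rho_l\gamma n}.
\]
\end{theorem}

Taking $n,T=\Theta(\epsilon^{-1})$ and $b=q=\Theta(\epsilon^{-1/2})$ gives accuracy $\epsilon$ with $O(\epsilon^{-3/2})$ samples.

\begin{remark}\label{rem:3}
With $\rho_l=\rho$ and the initial residual taken at the starting point, this is the bound of \cite[Theorem~3]{huang}, with coefficients $2,1,1$ in place of $\frac{32}3,\frac{38}3,\frac{32}3$. Every $\gamma$ allowed there is allowed here. Indeed, its conditions include $\gamma/\rho\le4\theta\mu/(19\hat L^2)$ and $\gamma/\rho\le\theta/(16L_G)$, and by \eqref{eq:const} their product gives $(\gamma/\rho)^2\le1/(76L_F^2)$.

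There are three corrections. First, $\lambda$ must again be stable; our condition follows from the original one when $\rho_l\rho_u\ge1$. Second, Assumption~\ref{ass:7} uses the Frobenius norm, because adding variances, here as in~\cite{huang}, requires an inner-product norm. Third, the projections are kept outside the recursion. Without this last change the bound fails even for $\sigma=0$.
\end{remark}

\begin{example}\label{ex:2}
Take $d=p=1$, $h=0$, $g=(y-x)^2/2$ and $f=x^2/2+g$, with no noise. The assumptions hold with $\mu=L_g=C_{fy}=C_{gxy}=1$, and $F=x^2/2$. Let $A_t=B_t=1/2$, $\lambda=1/6$ and $(x_1,y_1)=(1,3)$, and put $z_t=y_t-x_t$. The projected recursion estimates $\nabla_yf=z_t$ by $r_1=\Pi_1[2]=1$ and $r_t=\Pi_1[r_{t-1}+z_t-z_{t-1}]$, and it uses $w_t=x_t-z_t+r_t$. By induction, for all $t\le q$,
\[
x_t=1,\qquad z_t=2(2/3)^{t-1},\qquad r_t=z_t-1,\qquad w_t=0,\qquad\GG_t=2 .
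\]
So $\sum_{t\le T}\|\GG_t\|^2\ge4q$ for $T\ge q$ and every $\gamma>0$. The bound claimed for this sum depends on neither $q$ nor $T$.
\end{example}

\section{Conclusions}
The rate of AdaPAG rests on three facts. The $x$-step decreases $\Phi$ up to a multiple of the residual, the $y$-step contracts the residual, and the square root of the residual is Lipschitz in $x$. Adding the corresponding inequalities proves the deterministic theorem, and keeping two variance terms proves the stochastic one.

\appendix
\section{Appendix}
We begin with the two preliminary lemmas, whose counterparts are cited without proof in~\cite{huang}.

\begin{proof}[Proof of Lemma~\ref{lem:1}]
Fix $x$, put $\phi=\delta(x,\cdot)$, and follow the flow $\dot z=-\nabla\phi(z)$ from $z(0)=y$. Since $\nabla\phi$ is Lipschitz, the flow exists for all time and is continuous in $y$. It is at rest where $\phi=0$. Elsewhere the PL condition gives
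\[
-\frac{d}{d\tau}\sqrt{\phi(z)}=\frac{\|\nabla\phi(z)\|^2}{2\sqrt{\phi(z)}}\ \ge\ \sqrt{\mu/2}\,\|\dot z\|\ \ge\ \mu\sqrt{\phi(z)} .
\]
So the path after time $\tau$ has length at most $e^{-\mu\tau}\sqrt{2\phi(y)/\mu}$. It therefore converges, locally uniformly in $y$, to a minimizer $\pi(y)$ with $\|y-\pi(y)\|^2\le2\phi(y)/\mu$. The map $\pi$ is continuous and fixes every minimizer, so the set of minimizers $\pi(\R^p)$ is connected. Its points are isolated by Assumption~\ref{ass:2}, so it is a single point.

The implicit function theorem gives a local $C^1$ branch of solutions of $\nabla_yg=0$ through $(x,y^*(x))$. By the PL condition these solutions are minimizers, so the branch is $y^*$. Its Jacobian $-(\nabla^2_{yy}g)^{-1}(\nabla^2_{xy}g)^\top$ has norm at most $\kappa$. The chain rule gives both gradient formulas, because at $(x,y^*(x))$ the projections in $W$ are inactive and $\nabla_yg=0$.
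\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:2}]
Call a quadruple \emph{feasible} if the projections in $W$ leave it unchanged. The identity
\[
JH^{-1}r-J'H'^{-1}r'=(J-J')H^{-1}r+J'H^{-1}(H'-H)H'^{-1}r+J'H'^{-1}(r-r')
\]
shows that
\begin{equation}\label{eq:W}
\|W(Z)-W(Z')\|\le|Z-Z'|\qquad\mbox{for feasible }Z,Z' .
\end{equation}
The quadruple $Z(x,y^*(x))$ is feasible and $(1+\kappa)L$-Lipschitz in $x$, which proves the first claim.

Suppose a component lies within distance $\varepsilon$ of a feasible one. Then its length, singular values or eigenvalues leave the permitted range by at most $\varepsilon$, so clipping moves it by at most $\varepsilon$. Hence \eqref{eq:W} holds with a factor $2$ when only $Z'$ is feasible. This gives $\|W(Z(x,y))-\nabla F(x)\|\le2L\|y-y^*(x)\|$, and Lemma~\ref{lem:1} finishes the proof.
\end{proof}

\subsection{Convergence Analysis of AdaPAG}

\begin{proof}[Proof of Lemma~\ref{lem:3}]
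Let $e=w-\nabla\phi(x)$ and $m(z)=\langle\nabla\phi(x),z\rangle+\frac1{2\gamma}\|z\|_A^2+h(x+z)-h(x)$. Then $s$ minimizes $m+\langle e,\cdot\rangle$, $\bar s$ minimizes $m$, and $m(0)=0$. Both functions are $\frac1\gamma$-strongly convex for $\|\cdot\|_A$, so
\[
m(s)\le m(\bar s)+\langle e,\bar s-s\rangle-\frac\rho{2\gamma}\|\bar s-s\|^2\le-\frac1{2\gamma}\|\bar s\|_A^2+\frac\gamma{2\rho}\|e\|^2 .
\]
By smoothness, $(\phi+h)(x+s)-(\phi+h)(x)\le m(s)-\big(\frac\rho{2\gamma}-\frac M2\big)\|s\|^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:4}]
Fix $y$ and put $\phi=\delta(\cdot,y)$. By Lemma~\ref{lem:1}, $\nabla\phi(x)=\nabla_xg(x,y)-\nabla_xg(x,y^*(x))$ is Lipschitz with constant $L_g+\ell\le2\ell$. Thus, for all $s$,
\[
0\le\phi(x+s)\le\phi(x)+\langle\nabla\phi(x),s\rangle+\ell\|s\|^2 .
\]
The choice $s=-\nabla\phi(x)/(2\ell)$ gives $\|\nabla\phi(x)\|^2\le4\ell\phi(x)$. So for every $s$, the right side is at most $\big(\sqrt{\phi(x)}+\sqrt\ell\|s\|\big)^2$.
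\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:1}]
Put $s_t=x_{t+1}-x_t$. Since $\mu\le L_g$ and $\rho_l\le\rho_u$, we have $0<\theta\le1$.

\emph{The $x$-step.} Lemma~\ref{lem:3} with $\phi=F$, Lemma~\ref{lem:2} and the first two bounds on $\gamma$ give
\begin{equation}\label{eq:a}
\Phi(x_{t+1})\le\Phi(x_t)-\frac{\rho\gamma}2\|\GG_t\|^2-\frac\rho{8\gamma}\|s_t\|^2+\frac\theta2\,\delta_t .
\end{equation}

\emph{The $y$-step.} Smoothness of $g(x_t,\cdot)$, the bounds on $B_t$ and the PL condition give
\begin{equation}\label{eq:b}
\delta(x_t,y_{t+1})\le\delta_t-\lambda\Big(1-\frac{\lambda L_g}{2\rho_l}\Big)v_t^\top B_t^{-1}v_t\le(1-\theta)\,\delta_t .
\end{equation}

\emph{Moving $x$ in the residual.} Square Lemma~\ref{lem:4} and use $(1-\frac\theta2)(\alpha+\beta)^2\le\alpha^2+\frac2\theta\beta^2$. With the third bound on $\gamma$, this gives
\begin{equation}\label{eq:c}
\Big(1-\frac\theta2\Big)\delta_{t+1}\le\delta(x_t,y_{t+1})+\frac\rho{8\gamma}\|s_t\|^2 .
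\end{equation}

Let $\Omega_t=\Phi(x_t)-\Phi^*+(1-\frac\theta2)\delta_t$. The sum of \eqref{eq:a}, \eqref{eq:b} and \eqref{eq:c} is
\[
\Omega_{t+1}\le\Omega_t-\frac{\rho\gamma}2\|\GG_t\|^2 .
\]
Since $\Omega_1\le\Delta$ and $\Omega_{T+1}\ge0$, summing over $t$ proves \eqref{eq:main}.
\end{proof}

\subsection{Convergence Analysis of AdaVSPAG}

\begin{proof}[Proof of Theorem~\ref{th:2}]
Define $s_t$ and $\Omega_t$ as above, now with $\theta=\lambda\mu/\rho_u\le1/3$. Put
\[
e_t=w_t-\nabla F(x_t),\qquad e'_t=v_t-\nabla_yg(x_t,y_t),\qquad R_t=\|s_t\|^2+\|y_{t+1}-y_t\|^2 .
\]
Apply Lemma~\ref{lem:3} to $F+h$. Apply it again to $g(x_t,\cdot)$, with no regularizer and with $(\lambda,B_t,\rho_l)$ in place of $(\gamma,A,\rho)$. In the second case the PL condition gives $\frac1{2\lambda}\|\bar s\|^2_{B_t}\ge\theta\delta_t$. Thus
\begin{align*}
\Phi(x_{t+1})&\le\Phi(x_t)-\frac{\rho\gamma}2\|\GG_t\|^2-\frac{3\rho}{8\gamma}\|s_t\|^2+\frac\gamma{2\rho}\|e_t\|^2,\\
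\delta(x_t,y_{t+1})&\le(1-\theta)\delta_t-L_g\|y_{t+1}-y_t\|^2+\frac\lambda{2\rho_l}\|e'_t\|^2 .
\end{align*}
Inequality \eqref{eq:c} still holds. Adding it and using $\rho/(4\gamma)\ge L_g$, we obtain
\begin{equation}\label{eq:step}
\Omega_{t+1}+\frac{\rho\gamma}2\|\GG_t\|^2+\frac\theta2\delta_t+L_gR_t\le\Omega_t+\frac\gamma{2\rho}\|e_t\|^2+\frac\lambda{2\rho_l}\|e'_t\|^2 .
\end{equation}

From now on, measure matrices in the Frobenius norm, also inside $|\cdot|$. This can only increase the right side of \eqref{eq:W}. The clipping maps are now Euclidean projections onto convex sets, hence nonexpansive, and $Z(\cdot,\cdot)$ remains $L$-Lipschitz by Assumption~\ref{ass:7}. Therefore
\begin{equation}\label{eq:e}
\|e_t\|\le|Z_t-Z(x_t,y^*(x_t))|\le|Z_t-Z(x_t,y_t)|+L\sqrt{2\delta_t/\mu} .
\end{equation}
Let $D$ be one of the five estimated maps, with Lipschitz constant $L_D$, and let $\tau\le t$ be the last restart in \eqref{eq:spider}. The error of $D_t$ is a sum of martingale differences, so
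\[
\E\|D_t-D(x_t,y_t)\|^2\le\frac{\sigma^2}n+\frac{2L_D^2}b\sum_{i=\tau}^{t-1}\E R_i .
\]
With \eqref{eq:step} and \eqref{eq:e}, this shows by induction that $\E\Omega_t$ and $\E R_t$ are finite. Put $R=\sum_{t=1}^T\E R_t$. Since $b=q$, the sum of the right side over $t\le T$ is at most $T\sigma^2/n+2L_D^2R$. Squaring \eqref{eq:e} and applying Cauchy--Schwarz to the four terms of $|\cdot|$ now gives
\[
\sum_{t=1}^T\E\|e_t\|^2\le\frac{T\breve L^2\sigma^2}n+4\hat L^2R+\frac{4\hat L^2}\mu\sum_{t=1}^T\E\delta_t,\qquad
\sum_{t=1}^T\E\|e'_t\|^2\le\frac{T\sigma^2}n+2L_g^2R .
\]
Sum \eqref{eq:step} over $t$, take expectations and insert these bounds. On the right, $\sum_t\E\delta_t$ has coefficient at most $\theta/2$, and $R$ has coefficient at most $\theta\mu/2+L_g/3\le L_g$. Both are absorbed by the left side, which leaves
\[
\frac{\rho\gamma}2\sum_{t=1}^T\E\|\GG_t\|^2\le\Delta+\frac{T\sigma^2}{2n}\Big(\frac{\gamma\breve L^2}\rho+\frac\lambda{\rho_l}\Big).
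\]
Dividing by $T\rho\gamma/2$ completes the proof.
\end{proof}

\end{document}
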